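\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption A}
\numberwithin{equation}{section}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{AS-BOX: A Short Proof of Almost Sure Convergence for Weighted Sum Problems with Box Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The additional sampling method AS-BOX of Kreji\'c, Krklec Jerinki\'c, Ostoji\'c and Vu\v{c}i\'cevi\'c minimizes a weighted finite sum over a box. Its main convergence theorem says that, almost surely, all accumulation points of the iterates are stationary. We prove this theorem with two telescoping sums, one of sample sizes and one of function values. On runs that never reach the full sample, we follow a single local cost function instead of the objective, so no analysis of active bounds is needed. Continuous differentiability suffices: the Lipschitz condition, the lower bound and the moment assumption of the original theorem are all dropped. The original descent inequality and complexity bound are recovered separately, with no loss in the constants.
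\end{abstract}

\textbf{Key words:} Additional Sampling, Projected Gradient Methods, Non-monotone Line Search, Almost Sure Convergence.

\textbf{MSC Classification:} 90C15, 90C26, 90C30, 65K05

\section{Introduction}

The subject of this note is the weighted finite-sum problem
\begin{equation}\label{problem}
\min_{x\in S} f(x):=\sum_{j=1}^N w_jf_j(x),\quad
S=\{x\in\mathbb{R}^n \mid l_i\le [x]_i\le u_i,\ i=1,\dots,n\}.
\end{equation}
Here the local cost functions $f_j:\mathbb{R}^n\to\mathbb{R}$ are continuously differentiable, the weights $w_j\ge0$ add up to one, and the box $S$ is nonempty, with infinite bounds allowed.

Additional sampling methods compute a candidate point from a mini-batch and test it on a second, independent sample. A failed test makes the mini-batch grow. The technique goes back to \cite{LSOS}. It was developed for unconstrained problems in \cite{asntr,lsnmbb} and for equality constraints in \cite{ipas,aspen}. Kreji\'c, Krklec Jerinki\'c, Ostoji\'c and Vu\v{c}i\'cevi\'c \cite{asbox} adapted it to \eqref{problem} under the name AS-BOX. Their main result \cite[Theorem 4.2]{asbox} is that almost surely every accumulation point of the iterates is stationary. It assumes that the $f_j$ are bounded below with Lipschitz gradients, and that $\mathbb{E}(|f(x_{\tilde k})|)<\infty$ at a certain random iteration $\tilde k$.

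The proofs in \cite{asntr,ipas,aspen,asbox} share a plan. If the full sample is never reached, then every $f_j$ eventually satisfies a descent inequality, and these inequalities are averaged into one for $f$. On a box, this requires the estimate
\begin{equation}\label{compare}
\|d(x)\|^2\le\sum_{j=1}^N w_j\|d_j(x)\|^2,
\end{equation}
where $d$ and $d_j$ are the projected gradient directions of $f$ and $f_j$. The estimate is false in general: take $S=[0,\infty)$, $x=1$, and two equally weighted functions with derivatives $2$ and $0$ at $x$. AS-BOX therefore also tests whether the two samples activate the same bounds. Most of the proof in \cite{asbox} goes into deriving \eqref{compare} from that test, through three families of index sets. Expectations are then taken from iteration $\tilde k$ onward, and Markov's inequality and the Borel--Cantelli lemma finish the argument.

Our proof skips the averaging and the steps that depend on it. The first-order optimality condition is linear in the function, so a point that is not stationary for $f$ is not stationary for some $f_j$. The descent inequality of that one function already prevents the iterates from accumulating there. Estimate \eqref{compare}, the index sets and the expectations of function values are never needed. The only probabilistic step, which \cite{asbox} quotes from \cite{ipas}, is proved here by a short count.

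Several ingredients come from earlier work. Lemma \ref{count} is a quantitative form of \cite[Lemma 1]{asntr} and \cite[Lemma 4.3]{ipas}, obtained by a standard first-moment argument. The use of constant samples $(j,\dots,j)$ is taken from the same papers. For the full sample case we use the classical argument for Armijo steps, see e.g.\ \cite{bertsekas}. Convergence without Lipschitz gradients was obtained earlier for a different, proximal, family of additional sampling methods \cite{proxsam}. We have not examined the proofs in \cite{proxsam}, and claim no priority over that work for treating local cost functions one at a time.

\textbf{Paper organization.} Section \ref{sec2} recalls two facts about projections and fixes the sampling model. The method is stated in Section \ref{sec31}, and the whole proof of the main theorem is in Section \ref{sec32}. Section \ref{sec33}, on which that proof does not depend, recovers the quantitative results of \cite{asbox}. Conclusions are drawn in Section \ref{sec4}.

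\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $[x]_i$ for the $i$-th coordinate of $x$, and $\pi_S$ for the orthogonal projection onto $S$. Probability and expectation are $\mathbb{P}$ and $\mathbb{E}$, and ``a.s.'' means ``almost surely''.

\section{Preliminaries}\label{sec2}

Let $h:\mathbb{R}^n\to\mathbb{R}$ be continuously differentiable. A point $x\in S$ is \emph{stationary} for $h$ if $\nabla h(x)^T(y-x)\ge0$ for all $y\in S$. The projected gradient direction
$$d_h(x):=\pi_S(x-\nabla h(x))-x$$
is continuous in $x$. We abbreviate $d:=d_f$ and $d_j:=d_{f_j}$. For $x\in S$ we have the standard facts (see \cite{bmr})
\begin{gather}
\nabla h(x)^Td_h(x)\le-\|d_h(x)\|^2,\label{facta}\\
d_h(x)=0\iff x\text{ is stationary for }h.\label{factb}
\end{gather}
Indeed, a point $z\in S$ equals $\pi_S(v)$ if and only if $(v-z)^T(y-z)\le0$ for all $y\in S$. With $v=x-\nabla h(x)$, the choice $z=x+d_h(x)$, $y=x$ gives \eqref{facta}, and the choice $z=x$ gives \eqref{factb}.

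The \emph{pattern} $I_h(x)\in\{1,2,3\}^n$ has $i$-th entry $1$, $2$ or $3$ according to whether $[x-\nabla h(x)]_i$ lies below $l_i$, in $[l_i,u_i]$, or above $u_i$.

A \emph{sample} of size $D$ is a list $\D=(j_1,\dots,j_D)$ of indices, with repetitions allowed, and $f_{\D}:=(f_{j_1}+\dots+f_{j_D})/D$. Iteration $k$ uses a sample $\N_k$ of size $N_k$, whose distribution will play no role, and an additional sample $\D_k$ of size $D_k$. Conditionally on everything generated earlier, including $\N_k$ and $D_k$, the entries of $\D_k$ are independent and equal to $j$ with probability $w_j$. As in \cite{asbox,ipas}, we have $1\le D_k\le N-1$. Put
$$J:=\{j\mid w_j>0\},\qquad q:=\Big(\min_{j\in J}w_j\Big)^{N-1}>0.$$
Then $\D_k$ takes its values in $J^{D_k}$, each with conditional probability at least $q$.

\section{Box Constraints: AS-BOX method}\label{sec3}

\subsection{The Algorithm}\label{sec31}

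In the above notation, the method of \cite{asbox} reads as follows.

\medskip
\noindent\textbf{Algorithm 1: AS-BOX}
\begin{itemize}
\item[\textbf{S0}] \textit{Initialization.} Fix $x_0\in S$, $N_0\in\{1,\dots,N\}$, $\beta,c,c_1\in(0,1)$, $C>0$, and numbers $\varepsilon_k>0$ with $\sum_k\varepsilon_k\le\bar\varepsilon<\infty$. Perform S1--S6 for $k=0,1,\dots$
\item[\textbf{S1}] \textit{Subsampling.} Draw $\N_k$ if $N_k<N$. Otherwise let $f_{\N_k}=f$.
\item[\textbf{S2}] \textit{Search direction.} Let $p_k=d_{f_{\N_k}}(x_k)$.
\item[\textbf{S3}] \textit{Step size.} Let $\bar x_k=x_k+t_kp_k$, where $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
\begin{equation}\label{ls}
f_{\N_k}(x_k+tp_k)\le f_{\N_k}(x_k)+c_1t\,\nabla f_{\N_k}(x_k)^Tp_k+\varepsilon_k.
\end{equation}
\item[\textbf{S4}] \textit{Additional sampling.} If $N_k=N$, end the iteration with $x_{k+1}=\bar x_k$ and $N_{k+1}=N$. Otherwise draw $\D_k$ and check, for $h=f_{\D_k}$, the conditions
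\begin{gather}
h(\bar x_k)\le h(x_k)-c\|d_h(x_k)\|^2+C\varepsilon_k,\label{dec}\\
I_h(x_k)=I_{f_{\N_k}}(x_k).\label{pat}
\end{gather}
\item[\textbf{S5}] \textit{Sample size update.} Keep $N_{k+1}=N_k$ if both conditions hold. Otherwise pick $N_{k+1}\in\{N_k+1,\dots,N\}$.
\item[\textbf{S6}] \textit{Iterate update.} Let $x_{k+1}=\bar x_k$ if \eqref{dec} holds, and $x_{k+1}=x_k$ otherwise.
\end{itemize}

Condition \eqref{pat} is written as $\tilde r_{\D_k}=0$ in \cite{asbox}, and the method AS-NC of that paper is the case $S=[0,\infty)^n$. Step S3 is well defined because $\varepsilon_k>0$, and the iterates stay in $S$ by convexity. As in \cite{asbox}, a run belongs to the mini-batch (MB) scenario if $N_k<N$ for all $k$. Otherwise $N_k=N$ for all large $k$, which is the full sample (FS) scenario. We put $\bar C:=\max\{1,C\}$.

\subsection{Convergence analysis}\label{sec32}

Call iteration $k$ \emph{bad} if the test could fail there, that is, if $N_k<N$ and $h=f_{\D}$ violates \eqref{dec} or \eqref{pat} for some $\D\in J^{D_k}$. If $N_k<N$ and $k$ is not bad, then $\bar x_k$ is accepted, and \eqref{dec} for the constant sample $(j,\dots,j)$ reads
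\begin{equation}\label{each}
f_j(x_{k+1})\le f_j(x_k)-c\|d_j(x_k)\|^2+C\varepsilon_k,\qquad j\in J.
\end{equation}

\begin{lemma}\label{count}
The expected number of bad iterations is at most $(N-N_0)/q$. In particular, a.s.\ there are only finitely many.
\end{lemma}

\begin{proof}
The event $B_k$ that iteration $k$ is bad is determined before the entries of $\D_k$ are drawn. On $B_k$, a violating sample is drawn with conditional probability at least $q$, and then $N_{k+1}\ge N_k+1$. The sample size never decreases, so
$$q\,\mathbb{P}(B_k)\le\mathbb{E}(N_{k+1})-\mathbb{E}(N_k).$$
Summing over $k$ and using $N_k\le N$ gives $\sum_k\mathbb{P}(B_k)\le(N-N_0)/q$.
\end{proof}

The rest of the argument is deterministic. The following theorem contains \cite[Theorems 3.4 and 4.2]{asbox}.

\begin{theorem}\label{main}
Let $f_1,\dots,f_N$ be continuously differentiable. Then, a.s., all accumulation points of the AS-BOX iterates are stationary for problem \eqref{problem}.
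\end{theorem}

\begin{proof}
By Lemma \ref{count} we may fix a run with finitely many bad iterations. Suppose that $x_k\to x^*\in S$ along an infinite set $K$, and that $x^*$ is not stationary for $f$. We will find $h\in\{f,f_1,\dots,f_N\}$ with $d_h(x^*)\ne0$, and numbers $a_k>0$ bounded away from zero on $K$, such that
\begin{equation}\label{lyap}
h(x_{k+1})\le h(x_k)-a_k\|d_h(x_k)\|^2+\bar C\varepsilon_k
\end{equation}
for all $k$ from some $k_0$ on.

\emph{MB scenario.} For some $y\in S$ we have
$$\sum_{j\in J}w_j\nabla f_j(x^*)^T(y-x^*)=\nabla f(x^*)^T(y-x^*)<0.$$
One of the terms is negative, so $d_j(x^*)\neq0$ for some $j\in J$ by \eqref{factb}. In view of \eqref{each}, we can take $h=f_j$ and $a_k=c$.

\emph{FS scenario.} Take $h=f$ and $a_k=c_1t_k$. For large $k$ we have $p_k=d(x_k)$ and $x_{k+1}=\bar x_k$, so \eqref{lyap} follows from \eqref{ls} and \eqref{facta}. By \eqref{factb} and \eqref{facta}, $d(x^*)\ne0$ and $\nabla f(x^*)^Td(x^*)<0$. Since $c_1<1$, some $t\in\{1,\beta,\beta^2,\dots\}$ therefore satisfies
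$$f(x+t\,d(x))<f(x)+c_1t\,\nabla f(x)^Td(x)$$
at $x=x^*$. By continuity, the same $t$ satisfies this inequality at $x=x_k$ for all large $k\in K$. Hence $t_k\ge t$ for these $k$, as required.

In either scenario, summing \eqref{lyap} gives
$$\sum_{k=k_0}^{m-1}a_k\|d_h(x_k)\|^2\le h(x_{k_0})-h(x_m)+\bar C\bar\varepsilon,\qquad m>k_0.$$
Let $m\to\infty$ in $K$. The right side stays bounded, because $h(x_m)\to h(x^*)$. The left side tends to infinity, because $d_h(x_k)\to d_h(x^*)\ne0$ along $K$. This contradiction proves the theorem.
\end{proof}

A strongly convex $f$ has exactly one stationary point in $S$, its minimizer. By Theorem \ref{main}, bounded iterates then converge to it a.s., which is \cite[Theorem 4.4]{asbox}.

\medskip
\textbf{Remark 1.} The proof draws no information from \eqref{pat} or from the shape of $S$. If \eqref{pat} is deleted from the algorithm and from the definition of a bad iteration, then Lemma \ref{count} and Theorem \ref{main} hold, with the same proofs, for every nonempty closed convex set $S$.

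\subsection{Complexity analysis}\label{sec33}

The descent inequality for $f$ in \cite[Theorem 4.1]{asbox} was bypassed above. We now derive it, and the complexity bound, from Lemma \ref{count}. Their constants involve the first assumption of \cite{asbox}.

\begin{assumption}\label{A1}
For every $j$, the gradient $\nabla f_j$ is Lipschitz continuous with constant $L>0$, and $f_j\ge f_{low}$.
\end{assumption}

\begin{theorem}\label{descent}
Let Assumption A\ref{A1} hold and put $\bar c=\min\{c,c_1,2c_1(1-c_1)\beta/L\}$. At every iteration that is not bad, and hence a.s.\ for all large $k$,
\begin{equation}\label{fdesc}
f(x_{k+1})\le f(x_k)-\bar c\|d(x_k)\|^2+\bar C\varepsilon_k.
\end{equation}
Consequently $\sum_k\|d(x_k)\|^2<\infty$ a.s.
\end{theorem}

\begin{proof}
Suppose that $N_k=N$. For $0<t\le2(1-c_1)/L$, the Lipschitz condition and \eqref{facta} give
$$f(x_k+tp_k)-f(x_k)\le t\,\nabla f(x_k)^Tp_k+\tfrac{L}{2}t^2\|p_k\|^2\le c_1t\,\nabla f(x_k)^Tp_k.$$
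Thus $t_k\ge\min\{1,2\beta(1-c_1)/L\}$, and \eqref{ls} and \eqref{facta} yield
\begin{equation}\label{fsdesc}
f(x_{k+1})\le f(x_k)-\bar c\|d(x_k)\|^2+\varepsilon_k.
\end{equation}

Suppose next that $N_k<N$ and $k$ is not bad. By \eqref{pat} for constant samples, the points $x_k-\nabla f_j(x_k)$, $j\in J$, lie in the product of intervals described by one pattern. This set is convex and $\pi_S$ is affine on it, so
$$d(x_k)=\sum_{j\in J}w_jd_j(x_k).$$
Convexity of $\|\cdot\|^2$ gives \eqref{compare} at $x_k$, and the weighted sum of the inequalities \eqref{each} gives \eqref{fdesc}. The last claim follows by summing \eqref{fdesc} along the run, since $f\ge f_{low}$.
\end{proof}

The second paragraph of this proof condenses the coordinatewise computation of \cite{asbox}. It applies to a single pattern the identity that \cite[Lemma 2.1]{ipas} uses for affine constraints.

Let $\tau$ be the first $k$ with $N_k=N$, and for $\nu>0$ let $T_\nu$ be the first $k$ with $\|d(x_k)\|<\nu$.

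\begin{theorem}\label{complexity}
Let Assumption A\ref{A1} hold, and suppose that whenever $N_k<N$, some $h=f_j$ with $j\in J$ violates \eqref{dec} or \eqref{pat}. Then $\tau<\infty$ a.s. If moreover $\mathbb{E}(|f(x_\tau)|)\le C_b^{FS}$, then
$$\mathbb{E}(T_\nu)\le\frac{N-N_0}{q}+\frac{C_b^{FS}-f_{low}+\bar\varepsilon}{\bar c\,\nu^2}.$$
\end{theorem}

\begin{proof}
The bad iterations are exactly those with $k<\tau$, so $\mathbb{E}(\tau)\le(N-N_0)/q$ by Lemma \ref{count}. Summing \eqref{fsdesc} over $\tau\le k<T_\nu$ gives
$$\bar c\,\nu^2\max\{T_\nu-\tau,0\}\le f(x_\tau)-f_{low}+\bar\varepsilon.$$
Taking expectations and adding the two bounds gives the claim.
\end{proof}

The violation condition and the moment bound are Assumptions A3 and A2 of \cite{asbox}, whose estimate is finite only when all weights are positive. Since $N_0\ge1$, Theorem \ref{complexity} implies \cite[Theorem 4.3]{asbox}.

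\section{Conclusions}\label{sec4}

Almost sure convergence of AS-BOX rests on two facts. The sample size is bounded, so only finitely many iterations can be bad. From then on, the descent inequality of one function, either $f$ or a single $f_j$, excludes any given nonstationary accumulation point. The argument needs only continuous differentiability, and the test of active bounds plays no part in it. We used that test only to recover the descent inequality \eqref{fdesc} for the objective itself.

\end{document}
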